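# Certified Local Load Balancing in Asynchronous Expanders with Undetectable Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalski and Olkowski showed that, in a synchronous well-connected network with $t$ crash or omission failures, almost all of the $n$ processes can compute the mean of their loads with error $O(t\log n/n)$. We ask whether this primitive needs synchrony. Without it, a process can neither wait for a silent neighbor nor conclude that the neighbor has failed.

We show that synchrony is not needed, and that the logarithm in the error can be removed. Our deterministic algorithm runs on every anonymous asynchronous expander of known size, degree bound and constant spectral gap. It sends $O(\log^3 n)$ short messages per link and does not use $t$. Under any number of crashes and omissions, every process always holds an interval that contains the true mean. If $1\le t\le\alpha n$, for a small constant $\alpha$, then after $O(\log n)$ time all but $O(t)$ processes hold an interval of width $O(t/n)$. The width is optimal, and for bounded degree so is the time.

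We give three applications on bounded-degree expanders, for a known bound $1\le t\le\alpha n$. The first is counting, together with a sparse-network substitute for the instruction "wait for $n-t$ processes". The second is asynchronous load balancing under Byzantine failures, with error $O(t/n)$ at all but $O(t)$ processes. The third is randomized consensus against adaptive crashes and omissions. It never errs, and all but $O(t)$ processes decide in expected time $O(t^2/n+\log n)$, using $O(t^2+n\log^3 n)$ expected messages.

## 1 Introduction

In fault-tolerant ***local load balancing (LLB)***, as defined by Kowalski and Olkowski [KO25], each of $n$ processes has a load in $[0,1]$, and at most $t$ of them are faulty. All but $O(t)$ processes must estimate the mean load within $\tilde O(t/n)$. The algorithm of [KO25] works in rounds, and the end of a round tells a process which messages will never come. We study the following question.

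> *Can a sparse network solve LLB, and know that it has done so, when a failed process cannot be told from a slow one?*

In a complete network it suffices to collect $n-t$ inputs, at the cost of $n^2$ messages. The natural local versions of this rule fail. If each process waits for all its neighbors, a single crash eventually blocks everyone. If each process may skip one neighbor per step, the scheduler can suppress $n$ messages in every step without causing any failure.

**Message-passing system.** The processes are the vertices of a $(d,\gamma)$-expander $G$, that is, a graph of maximum degree at most $d$ and spectral gap at least $\gamma$ (Definition 1). They know $n\ge3$, $d$, $\gamma$ and their own port numbers, and have no identifiers. They act when an input or a message arrives.

Messages between correct processes are eventually delivered, in any order. As usual, time is measured so that each such message takes at most one unit and local steps take none. Processes have no access to time.

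**Process failures.** A process with a *crash or omission failure* follows its code, but it may stop at any point, and any message sent by it or to it may be lost. A *Byzantine* process behaves arbitrarily.

**Adversary.** An adaptive full-information adversary schedules inputs and messages and chooses the faulty processes. It sees all states, but not future random bits.

**Certified load balancing.** Inputs may arrive at different times, or never. At a given moment, a *completion* is a vector in $[0,1]^n$ that agrees with all inputs delivered so far. An interval is ***valid*** if it contains the mean of every completion. Three facts follow directly:

- A valid interval stays valid.
- Any two valid intervals intersect.
- If an interval of width $w$ is valid, then at most $wn$ inputs are missing.

**Counting.** Each process knows whether its own flag is raised, and the goal is to estimate the number of raised flags.

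**Consensus.** Each process has an input bit. *Validity* requires every decision to be an input. *Agreement* requires all decisions, including those of faulty processes, to be equal. Failures can disconnect a bounded-degree graph, so we require *termination* only in the giant component of correct processes.

### Our contributions

The main result is the deterministic algorithm AsyncLLB.

**Theorem** (Theorem 1 in Section 3, version for constant $\gamma$ and inputs given at time $0$). *Under crash and omission failures on a $(d,\gamma)$-expander:*

*(i) AsyncLLB sends $O(\log^3n)$ messages of $O(\log n)$ bits over each link;*

*(ii) every process holds a valid interval at all times;*

*(iii) if at most $t$ processes fail, where $1\le t\le\gamma n/32$, then after $O(\log n)$ time all but $O(t)$ processes hold an interval of width $O(t/n)$.*

The constants do not depend on $d$, so the theorem covers the well-connected graphs of [KO25] with a bounded ratio of degrees. It removes their synchrony assumption and improves their error by a factor of $\log n$. In particular, it gives a nontrivial estimate under linearly many failures. No algorithm has error $o(t/n)$, and for bounded $d$ no algorithm finds a valid interval of width below $1/2$ in time $o(\log n)$.

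The algorithm combines three ideas.

1. Processes never wait. They maintain lower and upper bounds on every step of one fixed, failure-free diffusion.
2. A bound is resent only when the remaining uncertainty shrinks by a factor $1+\Theta(1/\log n)$.
3. The diffusion is throttled, so that a process moves only $O(1/\log n)$ load per step. It still converges in $O(\log n)$ steps. Hence a faulty process creates only $O(1)$ uncertainty over the whole computation.

Counting with additive error $O(t)$ follows at once, as does a way to wait until $n-O(t)$ processes have reached a given point (Theorem 2). The next two results assume constant $d$ and $\gamma$ and a known bound $1\le t\le\alpha n$, where $\alpha=\alpha(d,\gamma)>0$ is small.

**Theorem** (Theorem 3 in Section 5). *There is a deterministic asynchronous algorithm in which, despite $t$ Byzantine failures, all but $O(t)$ processes output the mean of the correct inputs within $O(t/n)$ in time $O(\log n)$. Each correct process sends $O(\log^3n)$ messages.*

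**Theorem** (Theorem 4 in Section 6). *There is a randomized asynchronous consensus algorithm against $t$ adaptive crash or omission failures that always satisfies agreement and validity. It uses $O(t^2+n\log^3n)$ expected messages, and all but $O(t)$ processes decide in expected time $O(t^2/n+\log n)$.*

For $t\le\sqrt n$, this is logarithmic time with polylogarithmically many messages per process.

### Related work

The closest work is [KO25]. Its analysis places the real loads between two auxiliary processes, skewed toward $0$ and toward $1$. Our algorithm grew from the observation that the network can compute such bounds itself. In Section 5 we also reuse the skewed processes and the median step of [KO25].

Synchronizers [Awe85, GT23] run synchronous algorithms in asynchronous networks, but assume that nothing fails. Gossip averaging [KDG03] and asynchronous iterations [BT89] converge under suitable scheduling assumptions. They do not tell a process when to stop under unbounded delays and crashes. Asynchronous approximate agreement [DLP+86] uses a complete network. Majority commitment and termination detection with undetectable faults were studied in [BK88, AS87]; the algorithm of [BK88] uses identifiers and $O(n^2)$ messages. We know of no earlier algorithm for asynchronous bounded-degree networks that terminates with error $\tilde O(t/n)$ and sends polylogarithmically many messages per link.

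Several of our tools have precedents. Load balancing at a bounded rate per edge, and its analysis by exponential potentials, appear in [AAMR93, GLM+99]. Bounding the influence of a neighbor is a standard robustness device [BBJ16, HKJ22]. Monotonicity is a classical route to asynchronous convergence [BT89]. Reporting only multiplicative changes is common in distributed monitoring [KCR06].

Almost-everywhere agreement in sparse networks goes back to [DPPU88, Upf94]. Recent work treats unknown expanders with $o(n/\log n)$ Byzantine processes [ADP25], and specially constructed networks with a constant fraction of faults [BM25]. These results are synchronous.

Asynchronous consensus requires randomness [FLP85]. We use the phase structure of Ben-Or [Ben83] and a voting coin in the tradition of [AH90, BR91, AC08]. Cancellation of opposite votes is familiar from majority protocols [BTV09]. Against an adaptive full-information adversary, Alistarh, Aspnes, King and Saia [AAKS18] use $O(nt+t^2\log^2t)$ expected messages on a complete network with identifiers. Our bound is smaller for $t\gg\log^3n$ and holds on anonymous bounded-degree graphs. Their algorithm, however, tolerates $t<n/2$ crashes and makes every correct process decide. With cryptography, $O((n+t^2)\log n)$ expected messages suffice on a complete network [CDPW25].

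**Organization of the paper.** Section 2 collects the graph properties we need. Section 3 presents AsyncLLB. Sections 4, 5 and 6 treat counting, Byzantine failures and consensus. Sections 7 and 8 prove the lemmas stated in Sections 2 and 3.

## 2 Preliminaries

**Graph notation.** Let $G=(V,E)$, and let $N(v)$ be the set of neighbors of $v$. We write $F$ for the set of processes that ever fail, $H=V\setminus F$, and $t$ for any upper bound on $|F|$. The width of an interval $I$ is $|I|$. We make no attempt to optimize constants.

**Spectral graph theory.**

**Definition 1.** For $0<\gamma\le1$, a graph is a *$(d,\gamma)$-expander* if its degrees are at most $d$ and every $y\in\mathbb R^V$ with mean $\bar y$ satisfies
$$\sum_{\{u,v\}\in E}(y_u-y_v)^2\ \ge\ \gamma d\sum_{v\in V}(y_v-\bar y)^2. \tag{1}$$

A graph with degrees in $[d_{\min},d_{\max}]$ and second normalized Laplacian eigenvalue $\lambda_2>0$ qualifies, with $d=d_{\max}$ and $\gamma=\min(1,\lambda_2d_{\min}/d_{\max})$. Throughout, we set
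$$\ell=\lceil\ln n\rceil,\qquad T=\lceil180\ell/\gamma\rceil,\qquad c=1/\ell,\qquad\delta=1/(n^2T).$$
Note that $cT\le181/\gamma$.

**Fault-tolerant properties of graphs.** The *core* $Q$ is the set of $v\in H$ whose ball of radius $T$ in $G[H]$ has more than $n/2$ vertices. Any two such balls meet. Thus $Q$ lies in one component of $G[H]$, which we call the *giant component*.

**Lemma 1.** *If $t\le\gamma n/32$, then $|Q|\ge n-9t/\gamma$.*

**Channels.** Sections 5 and 6 need stronger expansion, which we obtain by taking a power of $G$. Add loops so that every vertex has exactly $2d$ ports. Let
$$k=\lceil14/\gamma\rceil,\qquad D=(2d)^k\ge2^{14}.$$
A *channel* of $v$ is one of the $D$ walks of length $k$ starting at $v$. Its reversal is a channel of the other endpoint. A message sent on a channel carries the ports still to be taken and the return ports collected so far. The recipient therefore learns the reverse channel without identifiers.

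Let $F'$ be the set of vertices within distance $k$ of $F$. Then $|F'|\le(d+1)^kt\le Dt$. Every channel of a process outside $F'$ delivers in both directions within time $k$. Messages forged by Byzantine processes travel at most $k$ edges, so they stay inside $F'$.

For $S\subseteq V$, let $\mathrm{Heavy}(S)$ be the set of vertices with more than $D/100$ channels ending in $S$.

**Lemma 2.** *(a) If $|S|\le n/200$, then $|\mathrm{Heavy}(S)|\le|S|/25$.*

*(b) If $|S|,|S'|\ge0.19n$, then at least $0.03Dn$ channels lead from $S$ to $S'$.*

## 3 Asynchronous local load balancing

Let $\mathrm{clip}(s)=\max(-c,\min(c,s))$. One step of *throttled diffusion* is given by
$$f\big(a;(y_u)_{u\in N(v)}\big)=a+\frac1{2d}\sum_{u\in N(v)}\mathrm{clip}(y_u-a),\qquad(\Lambda y)_v=f\big(y_v;(y_u)_{u\in N(v)}\big).$$
The *ideal process* on inputs $b$ is $x_i=\Lambda^ib$, for $0\le i\le T$.

In Algorithm 1, process $v$ keeps the following intervals:

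- $X_i$, which encloses $x_i(v)$;
- $P_i$, the last value of $X_i$ that $v$ has sent;
- $Y_i(u)$, which encloses $x_i(u)$ for the neighbor $u$;
- $Z$, its current answer.

We write $\mathrm{out}(I)$ for $I$ rounded outward to multiples of $\delta$, and set $\mathrm{rank}(I)=\lfloor\log_2(1/|I|)\rfloor$.

```
Algorithm 1: AsyncLLB, code for process v
Initially, all intervals equal [0,1].

on input b:
    X_0 := out([b,b]); Refresh
on message (level, i, I) from u:
    if I meets Y_i(u): Y_i(u) := Y_i(u) ∩ I; Refresh
on message (result, I):
    Offer(I)

Refresh:
    for i = 0,...,T-1:
        lo := f(min X_i; (min Y_i(u)) for u in N(v))
        hi := f(max X_i; (max Y_i(u)) for u in N(v))
        X_{i+1} := out([lo,hi])
        if |P_i| > (1 + 1/T)|X_i|:
            P_i := X_i; send (level, i, P_i) to all neighbors
    Offer([min X_T - 1/n², max X_T + 1/n²])

Offer(I):
    if rank(I) > rank(Z):
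        Z := I; send (result, Z) to all neighbors
```

### 3.1 Analysis of the ideal process

The first lemma bounds what faulty processes can contribute in one step.

**Lemma 3.** *The function $f$ is nondecreasing in each argument and maps arguments in $[0,1]$ to $[0,1]$. The map $\Lambda$ preserves the sum of coordinates. For every $y$,*
$$\Big|\sum_{v\in H}(\Lambda y)_v-\sum_{v\in H}y_v\Big|\le ct/2.$$

The second shows that throttling does not spoil logarithmic convergence.

**Lemma 4.** *If $b\in[0,1]^V$ has mean $\mu$, then $|(\Lambda^Tb)_v-\mu|\le n^{-2}$ for every $v$.*

### 3.2 The intervals and final analysis

By monotonicity of $f$, the intervals $X_i$, $P_i$ and $Y_i(u)$ are nonempty subsets of $[0,1]$ and can only shrink. Between events, $X_i\subseteq P_i$ and $|P_i|\le(1+1/T)|X_i|$.

**Lemma 5.** *Under crash and omission failures, the interval $Z$ of every process is always valid.*

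**Lemma 6.** *Suppose that at most $m$ correct processes lack an input at time $\tau$. Then at time $\tau+T$, even under Byzantine failures,*
$$\sum_{v\in H}|X_T(v)|\ \le\ W:=3m+500t/\gamma+9/n.$$

Define
$$w(m,t)=\frac{4000}{n}\Big(m+\frac t\gamma+\frac1n\Big).$$

**Theorem 1.** *On a $(d,\gamma)$-expander with crash and omission failures, AsyncLLB has the following properties.*

*(i) Each link carries $O(T^2\log(nT))$ messages of $O(\log(nT))$ bits in the entire execution.*

*(ii) The interval $Z$ of every process is always valid, for any number of failures.*

*(iii) Let $t\le\gamma n/32$, and suppose that at most $m$ correct processes lack an input at time $\tau$. From time $\tau+2T$ on, $|Z|\le w(m,t)$ at every process of the core, which has size at least $n-9t/\gamma$. The same bound eventually holds throughout the giant component.*

*Proof.* Each transmission of $P_i$ divides its width by more than $1+1/T$, and the width is a multiple of $\delta$. So each of the $T$ levels is sent at most $1+2T\ln(1/\delta)$ times. Each result message raises the rank of $Z$, which never exceeds $2\log_2n$. All endpoints are multiples of $\delta$ in $[-1,2]$. This proves (i), and (ii) is Lemma 5.

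For (iii), apply Lemma 6 and Markov's inequality. At time $\tau+T$, a set $S$ of at least $3n/4-t\ge n/2$ correct processes has $|X_T|\le4W/n$. Put $\omega=4W/n+2/n^2$. Every process in $S$ then has $\mathrm{rank}(Z)\ge\lfloor\log_2(1/\omega)\rfloor$.

A lower bound on the rank passes from a correct process to its correct neighbors within one time unit. The ball of radius $T$ in $G[H]$ around any core process meets $S$, and so does the giant component. Hence the rank bound reaches the core by time $\tau+2T$, and the giant component eventually. It implies $|Z|\le2\omega\le w(m,t)$. Lemma 1 gives the size of the core. ∎

**Optimality.** Crash $t$ processes before they send anything. The others cannot tell whether those inputs were all $0$ or all $1$. So any estimate errs by at least $t/(2n)$ in one of these two executions.

Next, let every message take exactly one time unit. At time $j$, the state of a process depends only on inputs within distance $j$. An interval that is always valid can therefore have width below $1/2$ only if $(d+1)^j>n/2$.

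**The synchronous case.** If the network is synchronous and all inputs are given at the start, it suffices to send $X_i$ once, in round $i+1$. The same proofs then give (ii) and (iii) with $O(T)$ messages per link.

## 4 Application of LLB to counting

Besides counting flags, we consider *quorum detection*. Here processes *arrive* at times chosen by the adversary, and a process should *pass* only after almost everyone has arrived.

**Theorem 2.** *Consider a $(d,\gamma)$-expander with at most $t$ crash or omission failures, where $1\le t\le\gamma n/32$ is known. The following tasks can be solved deterministically within the message bound of Theorem 1.*

*(a) Counting. If the flags are given at time $0$, every core process outputs a count by time $2T$. Every output, including that of a faulty process, is correct within $O(t/\gamma)$.*

*(b) Quorum detection. Whenever a process passes, all but $O(t/\gamma)$ processes have arrived. If all but $t$ correct processes have arrived by time $\tau$, the core passes by time $\tau+2T$.*

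*Proof.* For (a), use the flags as inputs. Once $|Z|\le w(0,t)$, output $n$ times the midpoint of $Z$.

For (b), a process supplies the input $1$ on arrival and passes once $|Z|\le w(t,t)$. At that moment $Z$ is valid, so at most $n\,w(t,t)=O(t/\gamma)$ inputs are missing.

Both time bounds follow from Theorem 1(iii). ∎

## 5 Application of LLB to Byzantine failures

A Byzantine process can send false intervals, so result messages cannot be trusted. We replace them by repeated medians. Let $W=500t/\gamma+9/n$ and $\eta=1000W/n$.

```
Algorithm 2: ByzantineLLB, code for process v
Run AsyncLLB without Offer and without result messages.
Each rule below fires once, independently of the others.

when |X_T| ≤ η:
    y_0 := midpoint of X_T; send (0, y_0) on all channels
when index j-1 has arrived on at least 0.99D channels (1 ≤ j ≤ ℓ):
    y_j := a median of these values, one per channel
    send (j, y_j) on all channels
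    if j = ℓ: output y_j
```

Malformed messages are ignored, and a process relays at most one message per route and index. This never suppresses a genuine message to a process outside $F'$, because a forged message with the same remaining route would leave $F'$.

**Theorem 3.** *Fix $d$ and $\gamma$, and let $1\le t\le n/(400D)$ be a known bound on the number of Byzantine processes. Suppose the correct processes have inputs at time $0$, with mean $\mu$. Then at least $n-2Dt$ correct processes output a value within $O(t/n)$ of $\mu$ in time $O(\log n)$. Each correct process sends $O(\log^3n)$ messages of $O(\log n)$ bits.*

*Proof.* Assign the input $\mu$ to every faulty process, and let $x_i$ be the resulting ideal process. Its mean is $\mu$.

Define skewed vectors $x_i^-$ and $x_i^+$. On $F$ they always equal $0$ and $1$, respectively. On $H$ they start from the inputs and follow $x^\pm_{i+1}(v)=(\Lambda x_i^\pm)_v$. Lemma 3 gives
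$$x_i^-\le x_i\le x_i^+,\qquad\sum_{v\in H}\big(x_T^+(v)-x_T^-(v)\big)\le ctT\le W.$$

At all times, every correct $v$ satisfies
$$\min X_i(v)\le x_i^+(v),\qquad\max X_i(v)\ge x_i^-(v). \tag{2}$$
We prove this by induction over events, together with the same inequalities for $Y_i(u)$ and $x_i^\pm(u)$. If $u$ is correct, $Y_i(u)$ is an earlier value of $X_i(u)$. If $u$ is faulty, the inequalities hold because $Y_i(u)\subseteq[0,1]$. Monotonicity of $f$ carries them to the next level.

Let $S_0$ consist of $F'$, the correct processes with $|X_T|>\eta$ at time $T$, and those with $x_T^+-x_T^->\eta$. Lemma 6 and Markov's inequality give $|S_0|\le Dt+n/500\le n/200$. Every process outside $S_0$ sends $y_0$ by time $T$. By (2) and Lemma 4, its value satisfies
$$|y_0-\mu|\le\eta/2+\eta+n^{-2}\le2\eta.$$

Put $S_{j+1}=F'\cup\mathrm{Heavy}(S_j)$. Lemma 2(a) gives $|S_{j+1}|\le Dt+|S_j|/25\le n/200$. We claim that every process outside $S_j$ sends some $y_j\in[\mu-2\eta,\mu+2\eta]$ by time $T+jk$.

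Assume the claim for $j$, and let $v\notin S_{j+1}$. At least $0.99D$ channels of $v$ lead outside $S_j$, so its rule fires by time $T+(j+1)k$. Whenever it fires, at most $D/100$ of the values come from $S_j$. The median therefore lies in the required interval.

Finally, $|S_\ell|\le\frac{25}{24}Dt+n\cdot25^{-\ell}\le2Dt$. The count of level messages in Theorem 1(i) holds whatever a process receives, and the medians add $O(\log n)$ messages per process. ∎

## 6 Application of LLB to consensus with crash and omission failures

In this section $d$ and $\gamma$ are constants. A voting coin needs about $t^2$ random votes, so that their sum outweighs the $O(t)$ that the adversary can hide. When $t\gg\sqrt n$, processes must vote many times, and a slow process could hide a large total. We prevent this by keeping each process's total in a bounded account. Positive accounts pay tokens to negative ones, which makes room for further votes.

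Set
$$t_1=Dt+9t/\gamma,\quad m_1=2(D+1)t_1,\quad\varepsilon=w(m_1,t),\quad B=100D,\quad R=\lceil(12B\varepsilon)^2n\rceil.$$
For $t\ge1$ we have $\varepsilon=O(t/n)$ and $R=O(t^2/n+1)$.

```
Algorithm 3: Vote, code for process v
a := 0; sent(p) := 0 and got(p) := 0 for every channel p
for round j = 1,...,R:
  1. if |a| < B: add a uniformly random sign to a (a vote)
  2. send (report, j, a, got(p)) on every channel p;
     wait for round-j reports on at least 0.99D channels
  3. if a ≥ D (tested once):
       for every p with a received (report, j, a', g)
       such that a' ≤ -D and g = sent(p):
         sent(p) := sent(p) + 1; a := a - 1   (a token is paid)
  4. send (pay, j, sent(p)) on every channel p;
     wait for round-j pay messages on at least 0.99D channels
  5. for every p with a received (pay, j, s):
       a := a + s - got(p); got(p) := s
wait for round-R pay messages on all channels; apply line 5 to them
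return 1/2 + a/(4B)
```

Phase $r$ of the consensus algorithm uses its own copy of Vote and two instances $\mathcal I_r,\mathcal J_r$ of AsyncLLB.

```
Algorithm 4: AsyncConsensus, code for process v with input bit b
for phase r = 1,2,...:
  A. give b as input to I_r; if v has already decided, leave the loop
  B. wait until |Z| ≤ ε in I_r; y := midpoint of Z
     if y < 1/10: decide 0;  if y > 9/10: decide 1
  C. start Vote in the background;
     if it returns, give its value as input to J_r
  D. wait until |Z| ≤ ε in J_r;
     coin := 1 if the midpoint of Z exceeds 1/2, and 0 otherwise
  E. b := 0 if y < 1/3;  b := 1 if y > 2/3;  b := coin otherwise
```

A process always relays channel messages and serves every AsyncLLB instance, even one that it has not reached. It also continues every Vote that it has started. Vote messages are stored until they are needed.

**Theorem 4.** *For all $d,\gamma$ there is $\alpha>0$ with the following property. Let $1\le t\le\alpha n$ be a known bound on the number of adaptive crash or omission failures, and let the correct processes have inputs at time $0$. Then:*

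*(i) AsyncConsensus always satisfies agreement and validity;*

*(ii) the whole giant component decides with probability $1$, and the whole core decides in expected time $O(t^2/n+\log n)$;*

*(iii) the expected number of messages is $O(t^2+n\log^3n)$, each consisting of a phase number and $O(\log n)$ bits.*

### 6.1 Analysis of AsyncConsensus and proof of Theorem 4

Since $1\le t\le\alpha n$, a small $\alpha$ makes $n$ large and makes $t/n$, $\varepsilon$ and $R/n$ small. In particular, we assume $t\le\gamma n/32$, $t_1\le n/400$ and $\varepsilon\le1/100$. Let $r^*\le\infty$ be the smallest phase in which some process decides.

**Lemma 7.** *Agreement and validity hold. Every process that completes step B of phase $r^*+1$ decides. No message belongs to a phase after $r^*+2$.*

*Proof.* Valid intervals intersect, so the values $y$ of one phase differ by at most $\varepsilon$. If all inputs given to $\mathcal I_r$ equal a bit $\beta$, then every valid interval contains $\beta$. In that case every process that completes step B decides $\beta$. For $r=1$, this gives validity.

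Suppose a process decides $1$ in phase $r^*$; the other case is symmetric. All values $y$ of that phase exceed $2/3$. So nobody decides $0$ in it, and all inputs to $\mathcal I_{r^*+1}$ equal $1$. Everyone who completes step B of phase $r^*+1$ then decides $1$, and nobody goes beyond step A of phase $r^*+2$. ∎

**Lemma 8.** *The core completes each phase $r\le r^*$ by time $r(4T+2kR)$. If $r^*<\infty$, the core decides by time $(r^*+1)(4T+2kR)$, and the giant component eventually decides.*

*Proof.* Suppose the core has entered phase $r\le r^*$ by time $\tau$. At most $9t/\gamma\le m_1$ inputs to $\mathcal I_r$ are then missing. By Theorem 1, the core starts Vote by time $\tau'=\tau+2T$.

Let $S_0=F'\cup(V\setminus Q)$ and $S_{i+1}=S_0\cup\mathrm{Heavy}(S_i)$. These sets increase, and Lemma 2(a) gives $|S_i|\le2t_1$. The loop of Vote contains $2R$ waits. By induction, a process outside $S_i$ completes the $i$-th wait by time $\tau'+ik$. Indeed, it lies outside $S_{i-1}$, and at least $0.99D$ of its channels lead outside $S_{i-1}$.

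A process outside $S_{2R}$ with no channel into $S_{2R}$ also completes the final wait by time $\tau'+2kR$. This excludes at most $(D+1)|S_{2R}|\le m_1$ processes. By Theorem 1, the core completes step D within another $2T$.

The same argument applies to step B of phase $r^*+1$, after which Lemma 7 applies. The main loop waits only for narrow intervals, and these eventually reach the whole giant component. ∎

We now analyze one copy of Vote. Take a finite prefix of an execution, and order the steps performed in it by round and then by line. This *logical order* changes no computed value, since each step uses only messages already sent in this order.

For a channel $p$ from $u$ to $v$ with reversal $\bar p$, its *debt* is $\mathrm{sent}_u(p)-\mathrm{got}_v(\bar p)$. The *balance* $a_v^*$ is $a_v$ plus the debts of all channels into $v$.

**Lemma 9.** *In the logical order:*

*(a) $-B\le a_v\le a_v^*\le B+D$ and $a_v^*\le a_v+D$;*

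*(b) the sum of the balances equals the sum of the votes cast;*

*(c) at most $nR$ tokens are paid.*

*Proof.* A token is paid only on a channel of debt $0$, and line 5 resets a debt to $0$. So every debt is $0$ or $1$, and $a_v\le a_v^*\le a_v+D$.

A vote leaves $|a_v|\le B$, and paying leaves $a_v\ge0$. A process to which a token is paid has $a_v\le-D$ at that point, so its balance is at most $0$ afterwards. Line 5 changes no balance. This proves (a). A payment moves one unit between two balances, which proves (b).

For (c), consider $\sum_v\max(a_v^*,0)$. It starts at $0$, and a vote raises it by at most $1$. Each token lowers it by exactly $1$, because the payer's balance stays nonnegative and the payee's stays nonpositive. There are at most $nR$ votes. ∎

Let $\sigma_r$ be the first moment at which some process has $|Z|\le\varepsilon$ in $\mathcal J_r$, and let $Z_r$ be that interval. Say that $Z_r$ *favors* $1$ if it lies in $[\frac12+2\varepsilon,\infty)$, and *favors* $0$ if it lies in $(-\infty,\frac12-2\varepsilon]$. Valid intervals intersect, so if $Z_r$ favors $\beta$, every coin of phase $r$ equals $\beta$.

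**Lemma 10.** *There is an absolute constant $q>0$ such that the following holds for small enough $\alpha$. Condition on any history in which no vote of phase $r$ has been cast, and fix a bit $\beta$. With probability at least $q$, either $\sigma_r=\infty$ or $Z_r$ favors $\beta$.*

*Proof.* We treat $\beta=1$; the case $\beta=0$ is identical with the signs in $\mathcal E_1$ reversed. Put $N=nR$. Let $\xi_1,\dots,\xi_N$ be independent signs, used for the votes in their real-time order.

*Two events.* Let $\mathcal E_1$ be the event that $\xi_1+\dots+\xi_i\ge\sqrt N$ for all $i\in[N/4,N]$. By the central limit theorem, the first $\lceil N/4\rceil$ signs sum to at least $3\sqrt N$ with probability bounded away from zero. By Kolmogorov's inequality, the later partial sums stay within $2\sqrt N$ of that value with probability at least $3/4$. Thus $\Pr[\mathcal E_1]\ge2q$ for an absolute $q>0$ and large $n$.

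Let $s_j$ be the sum of the votes of rounds $1,\dots,j$ that are cast before $\sigma_r$. Whether $\xi_i$ contributes to $s_j$ is determined before $\xi_i$ is revealed. Hence $\mathbb E[s_j^2]\le N$ and $\Pr[|s_j|>n]\le R/n$.

Let $\mathcal E_2$ be the event that $|s_j|>n$ for at most $R/4$ rounds $j$. By Markov's inequality, it fails with probability at most $4R/n$, which is at most $q$ for small $\alpha$. So $\Pr[\mathcal E_1\cap\mathcal E_2]\ge q$.

Assume that both events hold and $\sigma_r<\infty$, and consider the prefix ending at $\sigma_r$. Since $Z_r$ is valid, the set $U$ of processes that have finished Vote has size at least $(1-\varepsilon)n\ge0.99n$.

*A round with few votes pays many tokens.* Suppose that $|s_j|\le n$ and that fewer than $n/2$ votes are cast in round $j$. Look at the accounts after line 1 of that round, in the logical order. Lemma 9 gives
$$|a_v|\le1.01B,\qquad\Big|\sum_va_v\Big|\le n+Dn\le0.02Bn.$$

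At least $0.49n$ members of $U$ did not vote, so they have $|a_v|\ge B$. At least $0.24n$ of them have the same sign, say positive; the other case is symmetric. If $h$ processes have $a_v\le-D$, then
$$0.02Bn\ \ge\ 0.24Bn-1.01Bh-0.01Bn,$$
so $h\ge0.2n$. Thus both $U^+=\{v\in U:a_v\ge D\}$ and $U^-=\{v\in U:a_v\le-D\}$ have at least $0.19n$ members.

By Lemma 2(b), at least $0.03Dn$ channels lead from $U^+$ to $U^-$. A token is paid on such a channel unless the payer missed the round-$j$ report on it, or the payee missed the pay message of round $j-1$. Each exception covers at most $0.01Dn$ channels. Therefore at least $0.01Dn$ tokens are paid in round $j$.

*Conclusion.* By Lemma 9(c), there are at most $100R/D\le R/4$ such rounds. Together with $\mathcal E_2$, this leaves at least $R/2$ rounds with at least $n/2$ votes each. So at least $N/4$ votes precede $\sigma_r$, and by $\mathcal E_1$ their sum is at least $\sqrt N$.

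A process that has finished Vote has $a_v=a_v^*$. By Lemma 9(a), the numbers $\frac12+a_v^*/(4B)$ therefore form a completion of the inputs to $\mathcal J_r$. By Lemma 9(b), their mean is at least
$$\frac12+\frac{\sqrt{nR}}{4Bn}\ \ge\ \frac12+3\varepsilon.$$
The interval $Z_r$ contains this mean and has width at most $\varepsilon$, so it favors $1$. ∎

*Proof of Theorem 4.* Part (i) is Lemma 7.

Consider the first process to complete step B of phase $r$. Let $\beta_r=1$ if its value $y$ exceeds $1/2$, and $\beta_r=0$ otherwise. This bit is fixed before any vote of phase $r$ is cast. The values $y$ differ by at most $\varepsilon$, so the thresholds in step E never assign $1-\beta_r$.

Call phase $r$ *unlucky* if $\sigma_r<\infty$ and $Z_r$ does not favor $\beta_r$. This is determined at $\sigma_r$, before anyone enters phase $r+1$. By Lemma 10, phases $1,\dots,r$ are all unlucky with probability at most $(1-q)^r$. So the first phase $L$ that is not unlucky satisfies $\mathbb E[L]\le1/q$.

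We claim that $r^*\le L+1$. Suppose $r^*>L$. Lemma 8 gives $\sigma_L<\infty$, so all coins of phase $L$ equal $\beta_L$. All inputs to $\mathcal I_{L+1}$ then equal $\beta_L$, and the core decides in phase $L+1$.

Hence $\mathbb E[r^*]=O(1)$, and Lemma 8 gives (ii). Each phase costs $O(n\log^3n)$ messages for its two instances of AsyncLLB, and at most $2kDnR=O(t^2+n)$ for Vote. With Lemma 7, this gives (iii). ∎

## 7 Proofs of technical results from Section 2

### 7.1 Proof of Lemma 1

Applying (1) to an indicator vector shows that at least $\gamma d|U|(1-|U|/n)$ edges leave any set $U$.

We cover $H\setminus Q$ by ball carving. Start with $U=\emptyset$. While some $v\in H\setminus Q$ lies outside $U$, let $K_j$ be the ball of radius $j$ around $v$ in $G[H\setminus U]$. Since $(1+\gamma/8)^T>n$, some $j<T$ has $|K_{j+1}|\le(1+\gamma/8)|K_j|$. Add $K_j$ to $U$.

This piece has at most $n/2$ vertices, because $v\notin Q$. At most $\gamma d|K_j|/8$ edges join it to the remaining correct vertices. So at every stage, at most $dt+\gamma d|U|/8$ edges leave $U$.

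Suppose $|U|\le n/4$ before a step. Then $|U|\le3n/4$ after it, and so
$$\gamma d|U|/4\ \le\ dt+\gamma d|U|/8.$$
This gives $|U|\le8t/\gamma\le n/4$. By induction the bound holds at the end, when $H\setminus Q\subseteq U$. Adding the faulty processes proves the lemma. ∎

### 7.2 Proof of Lemma 2

The walk matrix of the padded graph is $M=I-\mathcal L/(2d)$, where $\mathcal L$ is the combinatorial Laplacian of $G$. On vectors orthogonal to the constants, $\mathcal L$ has eigenvalues in $[\gamma d,2d]$. On that subspace, $M^k$ therefore has norm at most $(1-\gamma/2)^k\le e^{-7}<10^{-3}$.

For (a), note that $(M^k\mathbf 1_S)_v$ is the fraction of channels of $v$ that end in $S$. We have
$$\big\|M^k\mathbf 1_S-\tfrac{|S|}n\mathbf 1\big\|_2^2\le10^{-6}|S|.$$
Each vertex of $\mathrm{Heavy}(S)$ contributes at least $200^{-2}$ to the left side, which gives the bound.

For (b), put $s=\sqrt{|S||S'|}/n\ge0.19$. The number of channels is
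$$D\,\mathbf 1_S^{\top}M^k\mathbf 1_{S'}\ \ge\ Dn\,(s^2-10^{-3}s)\ \ge\ 0.03Dn.\qquad∎$$

## 8 Proofs of technical results from Section 3

### 8.1 Proof of Lemma 3

The function clip is nondecreasing and $1$-Lipschitz, and $f$ has at most $d$ clipped terms of weight $1/(2d)$. So $f$ is nondecreasing in every argument, including the first. It equals $0$ on all-zero arguments and $1$ on all-one arguments, which gives its range.

Since clip is odd, the two contributions of an edge cancel in any sum that includes both endpoints. In the sum over $H$, only edges between $H$ and $F$ remain. There are at most $dt$ of them, and each contributes at most $c/(2d)$ in absolute value. ∎

### 8.2 Proof of Lemma 4

Write $z_v=(x(v)-\mu)/c$ for the rescaled loads, so that $\sum_vz_v=0$. Let
$$\psi(z)=\cosh z-1,\qquad g(z)=\sinh(z/2),\qquad\Phi=\sum_v\psi(z_v)=2\sum_vg(z_v)^2.$$
Let $\Phi'$ be the potential after one step. We show that $\Phi'\le(1-\gamma/30)\Phi$.

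*The gain on one edge.* The new value of $z_v$ is the average of $d$ numbers. Each neighbor $u$ gives $z_v+\frac12\max(-1,\min(1,z_u-z_v))$, and the remaining numbers equal $z_v$.

For an edge, write the values at its endpoints as $s+h$ and $s-h$ with $h\ge0$, and put $\theta=\min(h,\frac12)$. Convexity of $\psi$ gives $\Phi-\Phi'\ge\frac1d\sum_{e\in E}\Delta_e$, where
$$\begin{aligned}\Delta_e&=\psi(s+h)+\psi(s-h)-\psi(s+h-\theta)-\psi(s-h+\theta)\\&=2\cosh s\,\big(\psi(h)-\psi(h-\theta)\big).\end{aligned}$$

We have $\psi(h-\theta)\le e^{-1/2}\psi(h)$. This is trivial if $\theta=h$. Otherwise it follows by squaring $0\le\sinh(\frac h2-\frac14)\le e^{-1/4}\sinh\frac h2$. Also,
$$\big(g(s+h)-g(s-h)\big)^2=(\cosh s+1)\,\psi(h)\le2\cosh s\;\psi(h).$$
Since $1-e^{-1/2}>1/3$, the gain $\Delta_e$ is at least a third of this square.

Let $\bar g$ be the mean of the numbers $g(z_v)$, and let $\mathcal V=\sum_v(g(z_v)-\bar g)^2$. Inequality (1) now yields
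$$\Phi-\Phi'\ge\gamma\mathcal V/3. \tag{3}$$

*Comparing $\mathcal V$ with $\Phi$.* We claim that $n\bar g^2\le4\mathcal V$. This is trivial for $\bar g=0$, and since $g$ is odd we may assume $\bar g>0$. Choose $z^*>0$ with $g(z^*)=\bar g$. Every real $z$ satisfies
$$|g(z)-\bar g|\ \ge\ \frac{\bar g}2\Big(1-\frac z{z^*}\Big). \tag{4}$$
There are four cases.

- If $z\ge z^*$, the right side is nonpositive.
- If $0\le z\le z^*$, convexity of $g$ on $[0,\infty)$ gives $g(z)\le\bar gz/z^*$.
- If $-z^*\le z\le0$, the left side is at least $\bar g$ and the right side is at most $\bar g$.
- If $z\le-z^*$, convexity gives $-g(z)=g(|z|)\ge\bar g|z|/z^*$.

Average (4) over the values $z_v$, whose mean is zero. The Cauchy–Schwarz inequality then gives $\sqrt{\mathcal V/n}\ge\bar g/2$, as claimed. Thus $\Phi=2(\mathcal V+n\bar g^2)\le10\mathcal V$, and (3) gives the contraction.

*Conclusion.* Initially $|z_v|\le\ell$, so $\Phi\le ne^\ell\le e^{2\ell}$. After $T$ steps, $\Phi\le e^{2\ell-6\ell}\le n^{-4}$. Since $\psi(z)\ge z^2/2$ and $c\le1/2$, we obtain $|x_T(v)-\mu|\le c\sqrt2\,n^{-2}\le n^{-2}$. ∎

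### 8.3 Proof of Lemma 5

Fix a moment and a completion $b$ at that moment, and let $x_i=\Lambda^ib$. We show by induction over the preceding events that, at every process $v$, we have $x_i(v)\in X_i$ and $x_i(u)\in Y_i(u)$.

This holds initially. It is preserved when an input arrives, because $b$ agrees with that input. It is preserved when a level message arrives, because the message is an earlier value of the sender's $X_i$. It is preserved by Refresh, because $f$ is monotone and rounding is outward. Lost messages and stopped processes change no variable.

By Lemma 4, every interval that Refresh offers contains the mean of $b$. Each $Z$ is either $[0,1]$ or a copy of such an interval. ∎

### 8.4 Proof of Lemma 6

Define intervals $A_i(v)$ as follows.

- For $v\in H$ and $i<T$, it is the value of $P_i$ at $v$ at time $\tau+i$.
- For $v\in H$ and $i=T$, it is the value of $X_T$ at $v$ at time $\tau+T$.
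- For $v\in F$, it is $[0,1]$.

Let $A_i^-$ and $A_i^+$ be the vectors of lower and upper endpoints, and let $W_i=\sum_{v\in H}|A_i(v)|$. Then $W_0\le(1+1/T)(m+n\delta)$.

Consider a correct process $v$ at time $\tau+i+1$. Its interval $X_i$ is contained in $A_i(v)$. Moreover, $Y_i(u)\subseteq A_i(u)$ for every neighbor $u$. This is trivial if $A_i(u)=[0,1]$. Otherwise $u$ is correct and sent $A_i(u)$ by time $\tau+i$. That message has arrived, and it was accepted because the intervals sent by $u$ are nested.

Monotonicity of $f$ now gives
$$|X_{i+1}(v)|\le(\Lambda A_i^+)_v-(\Lambda A_i^-)_v+2\delta.$$
Sum over $H$, and apply Lemma 3 to both vectors. With the sending rule, this yields
$$W_{i+1}\le(1+1/T)\,(W_i+ct+2n\delta).$$
The factor $1+1/T$ is not needed when $i+1=T$. Therefore
$$W_T\le(1+1/T)^T\big(m+n\delta+Tct+2Tn\delta\big)\le e\,\big(m+181t/\gamma+3/n\big)\le W.\qquad∎$$

## 9 Conclusions and open problems

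On expanders, fault-tolerant local load balancing needs neither rounds nor failure detection. Under crashes and omissions, the optimal error $\Theta(t/n)$ can be reached and certified in logarithmic time, with polylogarithmic communication per link. On bounded-degree expanders, the same error is achievable almost everywhere under Byzantine failures, though without a certificate.

Three questions remain open. We do not know whether $O(\log n)$ messages per link suffice in the asynchronous setting, as they do in the synchronous one. The tolerated fractions of failures, especially in Theorems 3 and 4, are very small constants. Finally, we have no lower bound matching the term $t^2/n$ in the running time of consensus.
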